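# Solving the Workflow Satisfiability Problem without Knowing the Authorisation Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The workflow satisfiability problem (WSP) asks for an assignment of $n$ users to $k$ steps that respects given authorisations and constraints. Karapetyan and Gutin solved WSP in time $O^*(m^{\ell}2^{k\log k})$ when $\ell$ constraints have branching factor at most $m$ and the others have branching factor 1. Their algorithm needs the authorisation families that witness these branching factors. Finding families of even approximately minimum size is NP-hard.

We show that the families are unnecessary, provided that every constraint is either user-independent or given by its table of allowed assignments. A deterministic algorithm runs in time $O^*(m^{3\ell}2^{k\log k})$ for scopes of any size. If the $\ell$ constraints are binary, the original bound is attained in polynomial space. In both bounds the branching factor can be replaced by a semidefinite relaxation, which for some constraints is $n^{o(1)}$ while the branching factor is $n^{1-o(1)}$.

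The method also gives a polynomial-time reduction rule for constraint satisfaction problems given by tables. If a variable occurs in $d$ constraints, each a union of at most $m$ unknown Cartesian products, then its domain can be reduced to at most $m^d$ values.

## 1 Introduction

Before a business process is run, one would like to know whether its steps can be distributed among the staff without breaking any access control rule. This is the *Workflow Satisfiability Problem* (WSP). Fast algorithms for WSP exploit the internal structure of the rules. We ask whether an algorithm has to be told this structure, or whether its mere existence is enough.

**Example.** Consider three steps: raising an order ($s_1$), approving it ($s_2$) and receiving the goods ($s_3$). They are authorised to three disjoint groups of users. The users performing $s_1$ and $s_2$ must share one of $m$ projects, and the users performing $s_1$ and $s_3$ must share one of $m$ sites. A user may have many projects and sites.

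However large the organisation is, $m^2$ candidates for $s_1$ suffice: for each project and each site, keep one authorised user who has both, if there is one. Now suppose that we see only the two tables of allowed pairs of users. The projects and sites may be confidential, or may never have been recorded. A sufficient list of $m^2$ candidates still exists. We will find such a list in time bounded by a fixed polynomial, and likewise a list of $m^d$ candidates when $s_1$ takes part in any number $d$ of such rules.

### 1.1 Branching factor and the cost of finding it

Wang and Li [3] proposed the number $k$ of steps as the parameter of WSP and proved the problem W[1]-hard. Cohen et al. [4] showed that it is fixed-parameter tractable (FPT) for user-independent (UI) constraints; see [5] for a practical algorithm.

To go beyond UI constraints, Karapetyan and Gutin [1], [2] expressed a constraint, for each pattern of equalities between users, as a disjunction of authorisation functions. These disjunctions form an *authorisation family*, and the least possible length of the longest disjunction is the *branching factor*. The rules in the example have branching factor at most $m$. Theorem 1 of [1] gives the running time $O^*(m^\ell 2^{k\log k})$ when $\ell$ constraints have branching factor between 2 and $m$ and the rest have branching factor 1.

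The proof of that theorem intersects the authorisation families, so it needs them as input. In [1] they are constructed by hand for each type of constraint. No efficient general construction should be expected. For a constraint requiring two users to form an edge of a bipartite graph, the branching factor is the least number of bicliques covering the edges. Computing this number is the role minimisation problem of access control [6]. Chalermsook et al. [7] proved that, unless P = NP, it has no polynomial-time $n^{1-\varepsilon}$-approximation for any $\varepsilon>0$. A cover of size $n$ is trivial, so this also rules out finding a family of size $m^{O(1)}$ in polynomial time.

Such a graph has at most $2^m$ distinct neighbourhoods on each side. Grouping equal neighbourhoods therefore gives a family of size $2^m$, and a factor $2^{m\ell}$ in the running time. The parametrised algorithms for finding an optimal cover are doubly exponential in $m$ [8]. Recent algorithms for sparse constraint satisfaction problems (CSPs) handle $\ell$ binary constraints with $n^{O(\ell/\sqrt{\log \ell})}$ operations [9], but their base is the number of users. To our knowledge, no algorithm working from the tables alone was known to run in time $m^{f(k,\ell)}$ times a fixed polynomial, for any function $f$.

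### 1.2 Related techniques

Chen and Dalmau [10] solved CSPs of bounded generalised hypertree width without computing a decomposition. Their hidden structure lies in the hypergraph of scopes, whereas ours lies inside the relations. Our lists of candidates resemble representative families in linear matroids [11], which are computed from a given linear representation.

We combine two existing tools. The first is Lovász's theta function, including his use of tensor products of orthonormal representations [12]. For a binary relation we apply it to the rectangle graph [13], where it is a known lower bound on the biclique cover number [14].

The second tool is the truncation of tensor trains, also called matrix product states [15]. Landau, Vazirani and Vidick [16] used truncation to keep a vector succinct while retaining its overlap with an unknown vector of low rank. Our Lemma 3 is a version of that idea, which we prove in full because we need its bit complexity. The new step is to use these tools to select users.

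### 1.3 This work

Throughout, the constraints that are not UI are given by tables. We introduce the *vector branching factor* $\sigma(c)$ of a constraint $c$. It is at most the branching factor $m(c)$ and can be approximated to high precision in polynomial time. Our contributions are as follows:

- Algorithms for WSP that use no authorisation families. They take time $O^*(2^{k\log k}\prod_c\sigma(c)^3)$ in general and $O^*(2^{k\log k}\prod_c\sigma(c))$ for binary tables (Theorem 1).
- A polynomial-time domain reduction for CSPs given by tables (Theorem 2).
- Binary constraints with $\sigma(c)=n^{o(1)}$ and $m(c)=n^{1-o(1)}$. On these, our bound improves on that of [1] even if optimal families are supplied (Proposition 2).
- A reduction showing that replacing $\sigma$ by the smaller fooling-set bound would give a randomised FPT algorithm for Clique (Proposition 3).

## 2 WSP and branching factor

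A WSP instance consists of a set $S$ of $k$ steps, the set $U=[n]=\{1,\dots,n\}$ of users, an *authorisation function* $A:S\to 2^U$ and a set of constraints. A *constraint* $c=(T_c,\Theta_c)$ has a non-empty scope $T_c\subseteq S$ and a set $\Theta_c$ of functions $T_c\to U$.

A *plan* $\pi:S\to U$ is *authorised* by $A$ if $\pi(s)\in A(s)$ for all $s$. It *satisfies* $c$ if $\pi|_{T_c}\in\Theta_c$. The task is to decide whether there is a *valid* plan, that is, an authorised plan satisfying all constraints.

The *pattern* of a function is the partition of its domain into non-empty preimages, called *blocks*. A constraint is *UI* if its satisfaction depends only on the pattern of the plan.

The *branching factor* $m(c)$ is the least $m\ge1$ with the following property. For every partition $p$ of $S$, there are at most $m$ authorisation functions such that a plan with pattern $p$ satisfies $c$ if and only if one of them authorises it. This is a restatement of the definition in [1].

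We assume that each constraint is presented in one of two ways:

- as a UI constraint, with a polynomial-time test of satisfaction;
- as a *tabulated* constraint, with $\Theta_c$ listed explicitly.

Let $N\ge\max\{k,n\}$ be the size of the instance, including the tables. The notation $O^*$ hides a factor $N^{O(1)}$ with an absolute constant in the exponent. A running time is FPT if it is $O^*(f(k))$ for a computable $f$. All times count bit operations, and logarithms are binary.

**Remark 1.** A constraint of bounded scope size with a polynomial-time test can be tabulated in polynomial time. For unbounded scopes, black-box access to a test is not enough. A constraint satisfied by exactly one plan has branching factor 1, and a deterministic algorithm needs $n^k$ queries to distinguish such constraints from the one satisfied by no plan.

## 3 Vector branching factor

### 3.1 Conflict graphs

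Let $c$ be a constraint and $q$ a partition of $T_c$. Write $\Theta_{c,q}$ for the set of members of $\Theta_c$ with pattern $q$. For $\theta\in\Theta_{c,q}$ and a block $b\in q$, let $\theta(b)$ be the user of $b$, and let $\theta[b\mapsto u]$ be the result of reassigning $b$ to $u$. We say that $\theta$ *rejects* $(b,u)$ if
$$u\notin\theta(T_c)\quad\text{and}\quad\theta[b\mapsto u]\notin\Theta_c .$$

The *conflict graph* $H_{c,q}$ has vertex set $\Theta_{c,q}$. Vertices $\theta$ and $\theta'$ are adjacent if, for some block $b$, either $\theta$ rejects $(b,\theta'(b))$ or $\theta'$ rejects $(b,\theta(b))$.

For instance, let $\Theta_c\subseteq U_1\times U_2$ with $U_1\cap U_2=\emptyset$. Then $(x,y)$ and $(x',y')$ are adjacent exactly when $(x,y')$ or $(x',y)$ is missing from the table. This is the rectangle graph of [13].

A *representation* of a graph $H$ consists of a vector $h$, the *handle*, and unit vectors $w_x$ for $x\in V(H)$, such that
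$$\langle h,w_x\rangle\ge1\ \text{ for every vertex }x,\qquad \langle w_x,w_y\rangle=0\ \text{ for every edge }xy .$$
The minimum of $\|h\|^2$ is denoted by $\bar\vartheta(H)$. It is the Lovász number of the complement of $H$ [12]. The *vector branching factor* of $c$ is
$$\sigma(c)=\max\bigl(\{1\}\cup\{\bar\vartheta(H_{c,q}):\Theta_{c,q}\ne\emptyset\}\bigr).$$

**Proposition 1.** *Every graph $H_{c,q}$ has a proper colouring with $m(c)$ colours, and $\sigma(c)\le m(c)$.*

*Proof.* Obtain a partition $p$ of $S$ by adding $S\setminus T_c$ to one block of $q$. Every $\theta:T_c\to U$ with pattern $q$ extends to a unique plan $\hat\theta$ with pattern $p$. Take at most $m(c)$ authorisation functions describing $c$ on $p$, and colour each $\theta\in\Theta_{c,q}$ by one that authorises $\hat\theta$.

Suppose that $\theta$ and $\theta'$ have the same colour $A'$, and that $\theta'(b)\notin\theta(T_c)$. Then $\theta[b\mapsto\theta'(b)]$ has pattern $q$, and its extension agrees at each step with $\hat\theta$ or $\hat\theta'$. This extension is authorised by $A'$, so it satisfies $c$. Hence $\theta$ does not reject $(b,\theta'(b))$, and the colouring is proper.

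Now give each vertex the standard basis vector of its colour, and let $h$ be the all-ones vector. This is a representation with $\|h\|^2\le m(c)$. ∎

Giving every vertex its own colour shows also that $\sigma(c)\le N$ for a tabulated constraint.

### 3.2 Computing representations

We will need the orthogonality relations to hold exactly.

**Lemma 1.** *Given a graph $H$ with $g\ge1$ vertices and a rational $\varepsilon\in(0,1)$, we can compute in polynomial time a representation by rational vectors with $\|h\|^2\le(1+\varepsilon)\bar\vartheta(H)$.*

*Proof.* Index the handle by 0. The Gram matrices of representations are the positive semidefinite matrices $\Gamma$ with $\Gamma_{xx}=1$ and $\Gamma_{0x}\ge1$ for vertices $x$, and $\Gamma_{xy}=0$ for edges $xy$. We minimise $\Gamma_{00}$. Since $1\le\bar\vartheta(H)\le g$, we may add the condition $\Gamma_{00}\le9g$, which makes the feasible set bounded.

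Work in the affine space of symmetric matrices satisfying the equations. Let $\Gamma^\circ$ have $\Gamma^\circ_{00}=8g$, $\Gamma^\circ_{0x}=2$, and the identity matrix on the vertices. Then $\Gamma^\circ\succeq I/3$, so the ball of Frobenius radius $1/10$ around $\Gamma^\circ$ is feasible.

The ellipsoid method [17] finds a rational point within distance $\eta$ of the feasible set, of value at most $\bar\vartheta(H)+\eta$, in time polynomial in $g$ and $\log(1/\eta)$. Its convex combination with $\Gamma^\circ$, with weight $10\eta$ on $\Gamma^\circ$, is exactly feasible. For $\eta=\varepsilon/(81g)$, this matrix $\Gamma$ has value at most $\bar\vartheta(H)+\varepsilon$.

Gaussian elimination writes $\Gamma=\sum_i\lambda_i z_iz_i^\top$ with rational vectors $z_i$ and positive rationals $\lambda_i$. A positive rational $a/b=ab/b^2$ is a sum of $O(\log(2ab))$ rational squares, which can be read off the binary expansion of $ab$. Thus $\Gamma=Z^\top Z$ for a rational matrix $Z$ of polynomial size. The columns of $Z$ are the required vectors. ∎

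## 4 Computing with tensor products

Our algorithms work in $(\mathbb R^D)^{\otimes L}$, with one factor for each of $L$ constraints. This space has exponential dimension. However, we only need to preserve inner products with *product vectors* $w_1\otimes\dots\otimes w_L$. We show that this is possible at a cost that is polynomial in the norm of the vector being stored.

For a matrix, $\|\cdot\|$ denotes the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

### 4.1 Tensor trains

A *train* for $\psi\in(\mathbb R^D)^{\otimes L}$ consists of $\kappa_{j-1}\times\kappa_j$ matrices $X_j(a)$, for $j\in[L]$ and $a\in[D]$, such that $\kappa_0=\kappa_L=1$ and
$$\psi(a_1,\dots,a_L)=X_1(a_1)\cdots X_L(a_L).$$
Its *width* is $\max_j\kappa_j$. It has *precision* $\beta$ if its entries are fractions with a common denominator, and this denominator and all numerators have at most $\beta$ bits.

A product vector has a train of width 1. An operator $P_1\otimes\dots\otimes P_L$ is applied by replacing $X_j(a)$ with $\sum_{a'}P_j(a,a')X_j(a')$, which preserves the width. Two trains are subtracted using block matrices, which adds their widths.

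Let $Y_j$ be the $\kappa_j\times D^{L-j}$ matrix whose columns are the products $X_{j+1}(a_{j+1})\cdots X_L(a_L)$. The small matrices $E_j=Y_jY_j^\top$ can be computed from
$$E_L=(1),\qquad E_{j-1}=\sum_{a}X_j(a)E_jX_j(a)^\top. \tag{1}$$
In particular, this computes $\|\psi\|^2=E_0$.

### 4.2 Trimming

We begin with a standard numerical step.

**Lemma 2.** *Let $\Phi$ be a real matrix with $d$ rows such that $G=\Phi\Phi^\top$ has rational entries of at most $\beta$ bits. Let $1/\tau$ be a positive integer. Given $G$ and $\tau$, in time $d^3\,\mathrm{poly}(\beta,\log d,\log(1/\tau))$ we can compute a matrix $V$ with at most $1+\|\Phi\|_F^2/\tau^2$ columns such that*
$$\|V\|\le1\quad\text{and}\quad\|(I-VV^\top)\Phi\|\le2\tau .$$
*The entries of $V$ are binary fractions with $O(\log(d(2+\|\Phi\|_F)/\tau))$ bits.*

*Proof.* Let $\eta$ be the largest power of 2 not exceeding $\tau^2/(16(1+\operatorname{tr}G))$. We first compute a matrix $\tilde Q$ and a diagonal matrix $\Lambda$ such that, for some orthogonal $Q$,
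$$\|\tilde Q-Q\|\le\eta,\qquad\|G-Q\Lambda Q^\top\|\le\eta .$$

This is trivial for $d=1$. Otherwise we use the classical Jacobi method [18]. A plane rotation annihilating the largest off-diagonal entry multiplies the sum of squares of the off-diagonal entries by at most $1-\binom d2^{-1}$. Hence $O(d^2(\beta+\log(d/\eta)))$ rotations suffice. Each changes $O(d)$ entries, and a priority queue maintains the largest entry. We round the changed entries, and those of the accumulated product $\tilde Q$, after every rotation. The exact rotations are orthogonal, so the rounding errors only add up, and $O(\beta+\log(d/\eta))$ bits suffice. The matrix $Q$ is the product of the exact rotations.

Let $Q_1$ and $\tilde Q_1$ consist of the columns $i$ with $\Lambda_{ii}\ge2\tau^2$. Every column $z$ of $Q_1$ has $z^\top Gz\ge\tau^2$, so there are at most $\operatorname{tr}G/\tau^2=\|\Phi\|_F^2/\tau^2$ of them. Also,
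$$\|(I-Q_1Q_1^\top)\Phi\|^2\le2\tau^2+\eta\le(3\tau/2)^2 .$$

Obtain $V$ by rounding $(1-2\eta)\tilde Q_1$ with error at most $\eta$ in norm. Then $\|V\|\le1$ and $\|V-Q_1\|\le4\eta$. Replacing $Q_1$ by $V$ changes $(I-Q_1Q_1^\top)\Phi$ by at most $8\eta\|\Phi\|\le\tau/2$ in norm. If no column was chosen, let $V$ be a single zero column. ∎

**Lemma 3.** *Let $\psi$ be given by a train of width $\kappa$ and precision $\beta$, and let $1/\delta$ be a positive integer. In time $(\kappa+\|\psi\|^2)^3\,\mathrm{poly}(L,D,\beta,1/\delta,\log\kappa)$ we can compute a train for a vector $\psi'=\operatorname{trim}_\delta(\psi)$ such that:*

*(a) $\|\psi'\|\le\|\psi\|$;*

*(b) $|\langle w,\psi-\psi'\rangle|\le\delta$ for every unit product vector $w$;*

*(c) the new train has width at most $1+4L^2\|\psi\|^2/\delta^2$ and precision $O(\log(DL(2+\|\psi\|)/\delta))$.*

*Proof.* Put $\tau=\delta/(2L)$. We define matrices $F_j$ with $\kappa'_j$ rows and $D^{L-j}$ columns. Start with $\kappa'_0=1$, and let $F_0$ be $\psi$ written as a row. Given $F_{j-1}$, move the index $a_j$ from the columns to the rows, obtaining a matrix $\Phi_j$ with $\kappa'_{j-1}D$ rows. If $j<L$, apply Lemma 2 to $\Phi_j$ to get $V_j$, and put $F_j=V_j^\top\Phi_j$. As $\|V_j\|\le1$, we have $\|\Phi_j\|_F\le\|\psi\|$ for every $j$.

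The last matrix $\Phi_L$ is a single column. Round its entries towards zero to binary fractions, obtaining $\tilde\Phi_L$ with $\|\Phi_L-\tilde\Phi_L\|\le\tau$. Define
$$W_0=(1),\qquad W_j=(W_{j-1}\otimes I_D)V_j,\qquad \psi'=(W_{L-1}\otimes I_D)\tilde\Phi_L .$$
Splitting the rows of $V_1,\dots,V_{L-1},\tilde\Phi_L$ according to $a_j$ gives a train for $\psi'$ that satisfies (c). All $W_j$ have norm at most 1, which gives (a).

For (b), regard $W_jF_j$ as a vector $\psi^{(j)}\in(\mathbb R^D)^{\otimes L}$, so that $\psi^{(0)}=\psi$. Written as a $D^j\times D^{L-j}$ matrix,
$$\psi^{(j-1)}-\psi^{(j)}=(W_{j-1}\otimes I_D)(I-V_jV_j^\top)\Phi_j .$$
This matrix has spectral norm at most $2\tau$. Written in the same shape, $w$ is $xy^\top$ for unit vectors $x$ and $y$. Hence $|\langle w,\psi^{(j-1)}-\psi^{(j)}\rangle|\le2\tau$. Also $\|\psi^{(L-1)}-\psi'\|\le\tau$. The total error is at most $2L\tau=\delta$.

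The large matrices are never written down. We store $K_j$ such that $F_j=K_jY_j$, starting with $K_0=(1)$. Let $Z_j$ be the matrix whose row $(i,a)$ is row $i$ of $K_{j-1}X_j(a)$. Then $\Phi_j=Z_jY_j$, and so
$$\Phi_j\Phi_j^\top=Z_jE_jZ_j^\top,\qquad K_j=V_j^\top Z_j,\qquad\Phi_L=Z_L .$$
We evaluate these formulas and (1) exactly. Every entry is a sum of products of $O(L)$ entries of the matrices $X_j(a)$ and $V_j$, so its bit length is polynomial in $L,D,\beta,1/\delta$ and $\log\kappa$. Ordinary matrix multiplication and Lemma 2 give the stated time. ∎

When $L=0$, the space is $\mathbb R$, empty tensor products equal 1, and trimming does nothing.

### 4.3 Scanning the users

Let $U'\subseteq[n]$. For each $u\in U'$, let $P_u$ be a tensor product of $L$ rational orthogonal projections. Then $P_u$ is itself an orthogonal projection. Different $P_u$ need not commute. We say that a unit product vector $w$ *selects* $u\in U'$ if
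$$P_uw=w\quad\text{and}\quad P_{u'}w=0\ \text{ for all }u'\in U'\text{ with }u'<u .$$

> **Algorithm 1: Scan**
>
> **Input:** a train for $\psi$, projections $P_u$ for $u\in U'$, and a tolerance $\delta$.
>
> 1. Set $\xi\leftarrow\psi$.
> 2. For each $u\in U'$ in increasing order:
>    - set $\mu_u\leftarrow\|P_u\xi\|^2$ and $\psi_u\leftarrow\operatorname{trim}_\delta(P_u\xi)$;
>    - set $\xi\leftarrow\operatorname{trim}_\delta(\xi-P_u\xi)$.
> 3. Return all pairs $(\psi_u,\mu_u)$.

**Lemma 4.** *The output of Algorithm 1 satisfies $\|\psi_u\|^2\le\mu_u$ and $\sum_u\mu_u\le\|\psi\|^2$. If $w$ selects $u$, then $\langle w,\psi_u\rangle\ge\langle w,\psi\rangle-n\delta$.*

*Proof.* The first inequality is Lemma 3(a). By Pythagoras' theorem and Lemma 3(a), the iteration for $u$ decreases $\|\xi\|^2$ by at least $\mu_u$. This gives the second inequality.

Let $w$ select $u$. For $u'<u$ we have $\langle w,\xi-P_{u'}\xi\rangle=\langle w,\xi\rangle$, and for $u$ itself we have $\langle w,P_u\xi\rangle=\langle w,\xi\rangle$. So on the way from $\psi$ to $\psi_u$, only trimming changes the inner product with $w$. It does so at most $n$ times, each time by at most $\delta$. ∎

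**Lemma 5.** *Let $h$ be a product vector given by its rational factors, and let $1/\varepsilon$ be a positive integer. In time polynomial in $n$, $1/\varepsilon$ and the input size, we can compute a set $R\subseteq U'$ with $|R|\le(1+\varepsilon)\|h\|^2$ that contains every user selected by some $w$ with $\langle w,h\rangle\ge1$.*

*Proof.* If $\|h\|^2\ge n$, return $U'$. Otherwise scan $h$ with $\delta=\varepsilon/(4n)$, and return
$$R=\{u\in U':\|\psi_u\|\ge1-\varepsilon/4\}.$$
By Lemma 4 and the Cauchy–Schwarz inequality, $R$ contains the required users. Moreover,
$$|R|\le(1-\varepsilon/4)^{-2}\|h\|^2\le(1+\varepsilon)\|h\|^2 .$$
Every vector in the scan has squared norm less than $n$. By Lemma 3, all widths and precisions are polynomial, and so is the running time. ∎

## 5 Handling constraints without their authorisation families

### 5.1 Minimal plans

An *ordered pattern* is a partition of $S$ with its blocks listed in some order $(b_1,\dots,b_t)$. A plan $\pi$ *follows* it if $\pi$ has these blocks and $\pi(b_1)<\dots<\pi(b_t)$. Every plan follows exactly one ordered pattern. An ordered pattern is determined by the map sending each step to the index of its block, so there are at most $k^k=2^{k\log k}$ of them.

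A valid plan is *minimal* if lowering the user of a single block never gives a valid plan following the same ordered pattern. Every satisfiable instance has a minimal valid plan, namely any valid plan minimising $\sum_s\pi(s)$.

Let $c_1,\dots,c_L$ be the tabulated constraints, with scopes $T_1,\dots,T_L$. Fix an ordered pattern $(b_1,\dots,b_t)$, and let $q_i$ be the partition it induces on $T_i$. We discard the ordered pattern if $t>n$, if the plan $b_j\mapsto j$ violates a UI constraint, or if some $\Theta_{c_i,q_i}$ is empty. No valid plan follows a discarded pattern.

Otherwise, fix $\varepsilon$ and use Lemma 1 to compute a representation $h^i,(w^i_\theta)$ of each $H_{c_i,q_i}$, with
$$1\le\|h^i\|^2\le(1+\varepsilon)\sigma(c_i).$$
Pad all vectors with zeros to a common dimension $D$. For $j\in[t]$ and $u\in U$, let $P^i_{j,u}$ be the orthogonal projection onto
$$\operatorname{span}\{w^i_\theta:\ \theta\in\Theta_{c_i,q_i},\ \theta(s)=u\text{ for all }s\in b_j\cap T_i\}.$$
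These matrices are rational and can be computed in polynomial time. For $J\subseteq[L]$ and a valid plan $\pi$ following the ordered pattern, put
$$h^J=\bigotimes_{i\in J}h^i,\qquad P^J_{j,u}=\bigotimes_{i\in J}P^i_{j,u},\qquad w^J_\pi=\bigotimes_{i\in J}w^i_{\pi|_{T_i}} .$$
Then $w^J_\pi$ is a unit product vector, and
$$\langle w^J_\pi,h^J\rangle\ge1. \tag{2}$$
The vector $w^J_\pi$ appears only in the analysis.

We assign the blocks in order. Given a prefix $\rho=(u_1,\dots,u_{j-1})$, with $u_0=0$, call a user $u$ *admissible after* $\rho$ if:

- $u>u_{j-1}$;
- $u\in A(s)$ for every $s\in b_j$;
- assigning $b_1,\dots,b_j$ to $u_1,\dots,u_{j-1},u$ satisfies every $c_i$ with $T_i\subseteq b_1\cup\dots\cup b_j$.

The sequences of $t$ successively admissible users are exactly the valid plans following the ordered pattern. Finally, let $J_j$ be the set of $i$ such that $T_i$ meets both $b_j$ and a later block.

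**Lemma 6.** *Let $\pi$ be a minimal valid plan following $(b_1,\dots,b_t)$. Let $U'$ be the set of users admissible after $(\pi(b_1),\dots,\pi(b_{j-1}))$, and let $J_j\subseteq J\subseteq[L]$. Then $w^J_\pi$ selects $\pi(b_j)$ with respect to the projections $P^J_{j,u}$, $u\in U'$.*

*Proof.* The user $\pi(b_j)$ is admissible. Each factor of $w^J_\pi$ is one of the vectors spanning the range of the corresponding factor of $P^J_{j,\pi(b_j)}$. Hence this projection fixes $w^J_\pi$.

Now let $u\in U'$ with $u<\pi(b_j)$. As $u$ exceeds the users of the earlier blocks, it is not used by $\pi$. The plan $\pi[b_j\mapsto u]$ therefore follows the same ordered pattern. It is authorised and satisfies the UI constraints, so by minimality it violates some $c_i$.

The scope $T_i$ meets $b_j$, because $\pi$ satisfies $c_i$. It also meets a later block, because $u$ is admissible. Thus $i\in J_j\subseteq J$, and $\theta=\pi|_{T_i}$ rejects $(b_j\cap T_i,u)$. It follows that $\theta$ is adjacent in $H_{c_i,q_i}$ to every $\theta'$ with $\theta'(b_j\cap T_i)=u$. So $w^i_\theta$ is orthogonal to the range of $P^i_{j,u}$, and $P^J_{j,u}w^J_\pi=0$. ∎

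### 5.2 The algorithms

We use Lemma 6 in two ways. The first is to start a fresh scan at each block, which charges a constraint once for every block it meets except the last. The second, shown in Algorithm 2, passes the output of one scan on to the next. This charges each constraint only once, but requires wider trains.

> **Algorithm 2: Search$(\rho,\psi)$**
>
> **Input:** a prefix $\rho=(u_1,\dots,u_{j-1})$ and a train for $\psi$.
>
> 1. If $j=t+1$, output the plan given by $\rho$ and halt.
> 2. Let $U'$ be the set of users admissible after $\rho$.
> 3. Scan $\psi$ with the projections $P^{[L]}_{j,u}$, $u\in U'$, and $\delta=1/(2kn)$.
> 4. For each $u\in U'$ with $\|\psi_u\|\ge1/2$, call Search$((\rho,u),\psi_u)$.

**Theorem 1.** *A WSP instance consisting of UI constraints and tabulated constraints $c_1,\dots,c_L$, with scopes $T_1,\dots,T_L$, can be solved deterministically*

*(a) in time $O^*\bigl(2^{k\log k}\prod_i\sigma(c_i)^{|T_i|-1}\bigr)$ and polynomial space;*

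*(b) in time $O^*\bigl(2^{k\log k}\prod_i\sigma(c_i)^3\bigr)$.*

*Neither algorithm is given an authorisation family or a bound on a branching factor.*

*Proof.* Both algorithms go through the ordered patterns, preparing each as in Section 5.1 with $\varepsilon=1/(2k(L+1))$. Note that $(1+\varepsilon)^{k(L+1)}\le2$. Both extend prefixes only by admissible users, so any plan they output is valid. If no plan is output, they report that the instance is unsatisfiable. It remains to bound the time per ordered pattern and to show that the branch of a minimal valid plan $\pi$ is never cut off.

(a) Search depth-first. At a prefix of length $j-1$, apply Lemma 5 to $h^{J_j}$ and the projections $P^{J_j}_{j,u}$ of the admissible users. Branch on the users in the resulting set $R$. If the prefix agrees with $\pi$, then $\pi(b_j)\in R$ by Lemma 6 and (2).

Each node takes polynomial time and the depth is at most $k$, so the space is polynomial. Each $i$ lies in $|q_i|-1\le|T_i|-1$ of the sets $J_j$. Hence the number of nodes at any depth is at most
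$$\prod_{j=1}^t\Bigl((1+\varepsilon)\|h^{J_j}\|^2\Bigr)\le2\prod_{i=1}^L\sigma(c_i)^{|T_i|-1}.$$

(b) Call Algorithm 2 with the empty prefix and the vector $h^{[L]}$. By (2), Lemmas 4 and 6, and induction on $j$, the vector $\psi$ attached to the prefix $(\pi(b_1),\dots,\pi(b_j))$ satisfies
$$\|\psi\|\ge\langle w^{[L]}_\pi,\psi\rangle\ge1-jn\delta\ge1/2 .$$
So this branch survives.

Put $M=\prod_i\sigma(c_i)$. Give the root the *weight* $\|h^{[L]}\|^2\le2M$, and give a call on $\psi_u$ the weight $\mu_u$ from the scan that produced it. The squared norm of a call's vector is at most its weight. By Lemma 4, the weights of its children therefore sum to at most its own weight. Thus the weights at each depth sum to at most $2M$.

Consider a call of weight $\mu$, and note that $\mu\ge1/4$. All vectors in its scan have squared norm at most $\mu$. By Lemma 3(c), its input train and all trains in its scan have width $O^*(\mu)$. Their precisions are polynomial, since trimming resets the precision and $\mu\le2N^L$. By Lemma 3, the call takes time $O^*(\mu^3)$, excluding recursion. At each depth $\sum\mu^3\le(2M)^3$, and there are at most $k+1$ depths. ∎

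**Corollary 1.** *Consider WSP instances in which every constraint is UI or tabulated.*

*(a) Suppose that $\ell$ tabulated constraints have branching factor at most $m$ and scope size at most $r$, and that the others have branching factor 1. Then the instance can be solved, without authorisation families, in time $O^*(m^{\min\{r-1,\,3\}\ell}\,2^{k\log k})$.*

*(b) Let $f$ and $\gamma$ be computable positive integer functions, with $\gamma$ non-decreasing and unbounded. WSP is FPT on instances in which all tabulated constraints have $\sigma(c)\le n^{1/\gamma(n)}$ and at most $f(k)$ of them have $\sigma(c)>1$.*

*Proof.* For (a), interleave the two algorithms of Theorem 1 and apply Proposition 1. For (b), if $\gamma(n)\ge3f(k)$ then $\prod_i\sigma(c_i)^3\le n$. Otherwise $n$, and hence this product, is bounded by a computable function of $k$. ∎

For $r=2$, part (a) is exactly the bound of [1, Theorem 1]. Part (b) covers, for example, $f(k)$ rules of the kind in Section 1, each with $2^{\sqrt{\log n}}$ hidden attributes.

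### 5.3 Domain reduction for constraint satisfaction

Consider a CSP with variables $s_1,\dots,s_k$, explicitly listed domains and non-empty tables. A *box* is a Cartesian product of subsets of the domains in a scope. Let $m_c$ be the least number of boxes whose union is the table of $c$. For a binary constraint, $m_c$ is the Boolean rank of its matrix.

Rename the values so that the domains $A(s_1),\dots,A(s_k)$ are consecutive disjoint intervals of $[n]$. The CSP is then a WSP instance in which every authorised plan follows $(\{s_1\},\dots,\{s_k\})$. Each box defines an authorisation function, so $\sigma(c)\le m(c)\le m_c$.

**Theorem 2.** *For a CSP given by tables, the following can be done deterministically and without being given any boxes.*

*(a) In polynomial time, the domain of every variable $s$ can be replaced by a subset of size at most*
$$\Bigl\lceil\,\prod_{c:\,s\in T_c}\sigma(c)\Bigr\rceil\le\prod_{c:\,s\in T_c}m_c ,$$
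*without changing satisfiability.*

*(b) The CSP can be solved in time $O^*(\prod_c m_c^3)$. If all constraints are binary, it can be solved in time $O^*(\prod_c m_c)$ and polynomial space.*

*Proof.* Part (b) is the proof of Theorem 1 for a single ordered pattern.

For (a), use Section 5.1 with $\varepsilon=1/(4n(L+1))$. For a variable $s_j$, put $J=\{i:s_j\in T_i\}$ and $M_j=\prod_{i\in J}\sigma(c_i)$. Apply Lemma 5 to $h^J$ and the projections $P^J_{j,u}$ for $u\in A(s_j)$, obtaining a set $R_j$.

Let $\pi$ be a minimal solution, and let $u\in A(s_j)$ with $u<\pi(s_j)$. Reassigning $s_j$ to $u$ violates some $c_i$ with $i\in J$. As in Lemma 6, this gives $P^J_{j,u}w^J_\pi=0$. Hence $w^J_\pi$ selects $\pi(s_j)$, and $\pi(s_j)\in R_j$ by (2). This holds for every $j$, so $\pi$ survives when all domains are replaced by the sets $R_j$ simultaneously.

If $M_j\ge n$, the size bound is trivial. Otherwise
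$$|R_j|\le(1+\varepsilon)^{L+1}M_j\le\Bigl(1+\frac1{2n}\Bigr)M_j<M_j+1,$$
and so $|R_j|\le\lceil M_j\rceil$. ∎

The reduction in (a) runs in polynomial time on every input, whatever the numbers $m_c$ are. It can therefore precede any CSP algorithm, including that of [9].

## 6 Comparison of the measures

Let $\omega(c)$ be the largest size of a clique in a conflict graph of $c$. For a rectangle graph, this is the fooling-set bound. A clique is represented by orthonormal vectors, so Bessel's inequality and Proposition 1 give
$$\omega(c)\le\sigma(c)\le m(c).$$
We now show that passing from $m$ to $\sigma$ can gain almost a factor of $n$ per constraint, and that we cannot expect to pass further to $\omega$.

### 6.1 Vector branching factor versus branching factor

We apply the lexicographic product construction of Chalermsook et al. [7] to graphs of Feige [19]. Let $\alpha$ denote the independence number and $\vartheta$ the Lovász number. We use two published results:

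- There are a constant $a$ and infinitely many graphs $G$ with $\vartheta(G)>\alpha(G)\,g/2^{a\sqrt{\log g}}$, where $g=|V(G)|$ [19].
- $\vartheta(G)$ is the maximum of $\sum_x\langle e,w_x\rangle^2$ over unit vectors $e$ and $w_x$, $x\in V(G)$, in which adjacent vertices receive orthogonal vectors [12, Theorem 5].

**Proposition 2.** *For infinitely many $n$, there is a binary constraint $c$ on $n$ users with $\sigma(c)\le n^{o(1)}$ and $m(c)\ge n^{1-o(1)}$.*

*Proof.* Take one of Feige's graphs and put $\lambda=2^{a\sqrt{\log g}}$. Since $\vartheta\le g$, we have $\alpha<\lambda$. Since $\vartheta>g/\lambda$, at least $g/(2\lambda)$ terms in an optimal sum $\sum_x\langle e,w_x\rangle^2$ are at least $1/(2\lambda)$. After changing signs, their vectors and the handle $\sqrt{2\lambda}\,e$ represent the subgraph induced by the corresponding vertices. Renaming this subgraph $G$ and its order $g$, we obtain arbitrarily large graphs with
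$$\alpha(G)\le g^{o(1)}\quad\text{and}\quad\bar\vartheta(G)\le g^{o(1)} .$$

Let the users be two disjoint copies of $V(G)^t$, so that $n=2g^t$. The constraint $c$ allows a pair $(x,y)$, with $x$ from the first copy and $y$ from the second, in two cases:

- $x=y$ as strings;
- $x_i$ and $y_i$ are non-adjacent in $G$, where $i$ is the first position at which $x$ and $y$ differ.

*Lower bound on $m(c)$.* Take a set of pairs $(x,x)$ that is independent in the conflict graph. Any two of its strings first differ in non-adjacent vertices. After any fixed prefix there are thus at most $\alpha(G)$ possible next letters, so the set has size at most $\alpha(G)^t$. By Proposition 1, $m(c)\ge(g/\alpha(G))^t$.

*Upper bound on $\sigma(c)$.* An allowed pair of unequal strings has *type* $(i,x_i,y_i)$, with $i$ as above. Pairs of equal strings form one more type, for which we set $i=t+1$. There are at most $1+tg^2$ types, and we use mutually orthogonal spaces for them.

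Let $h,(w_z)$ be an optimal representation of $G$. In the space of a type with position $i$, represent $(x,y)$ by $w_{x_1}\otimes\dots\otimes w_{x_{i-1}}$ and take the handle $h^{\otimes(i-1)}$. The overall handle is the sum of the handles of the types. Its inner product with each representing vector is at least 1.

Suppose that $(x,y)$ and $(x',y')$ have the same type and are in conflict, say because $(x,y')$ is not allowed. Then $x$ and $y'$ first differ at a position $j$ with $x_jy'_j\in E(G)$. We have $j<i$, since otherwise $(x,y')$ would be an allowed pair of that same type. Hence $y'_j=x'_j$, and $w_{x_j}\perp w_{x'_j}$. So the two pairs receive orthogonal vectors, and
$$\sigma(c)\le(1+tg^2)\,\bar\vartheta(G)^t .$$

Letting both $g$ and $t$ tend to infinity gives the claim. ∎

Take $\ell\le f(k)$ such constraints, on arbitrary pairs of steps and with the users renamed separately in each. Theorem 1 solves the resulting instances in FPT time. Even with optimal families, the factor $m^\ell$ in the bound of [1] is $n^{(1-o(1))\ell}$.

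### 6.2 Small cliques do not suffice

**Proposition 3.** *There is a randomised polynomial-time reduction that maps a graph $G$ and an integer $k$, where $2\le k\le|V(G)|$, to a WSP instance with $k$ steps, $n=k|V(G)|$ users and $k(k-1)$ binary tabulated constraints. The instance is satisfiable if and only if $G$ has a $k$-clique. With probability at least $1-1/n$, every constraint has $\omega(c)\le\lceil15\log n\rceil$.*

*Proof.* Authorise step $s_i$ to its own copy $U_i$ of $V(G)$. For each $i<j$, start with two tables equal to $U_i\times U_j$. Delete each pair that does not correspond to an edge of $G$ from one of the two tables, chosen independently and uniformly. The intersection of the tables is the edge relation, which proves the equivalence.

Put $z=\lceil15\log n\rceil+1$, and suppose that $(x_1,y_1),\dots,(x_z,y_z)$ form a clique in the conflict graph of one table. Allowed pairs sharing a user are not in conflict, so the $x_a$ are distinct and so are the $y_a$. For every $a<b$, one of $(x_a,y_b)$ and $(x_b,y_a)$ was deleted from this table. For fixed users, these $\binom z2$ events are independent, and each has probability at most $3/4$. Since $\log(4/3)>2/5$, the probability that any table has such a clique is at most
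$$k^2n^{2z}(3/4)^{z(z-1)/2}\le k^2n^{-z}\le1/n. \qquad∎$$

A factor $(\log n)^{O(k^2)}$ is FPT. Hence either part of Theorem 1, with $\omega$ in place of $\sigma$, would give a randomised FPT algorithm for the W[1]-complete Clique problem.

## 7 Conclusions

For tabulated constraints, a small branching factor makes WSP easier whether or not the authorisation families are known. The semidefinite relaxation of a family can be used directly to select users, although Proposition 2 shows that it cannot in general be rounded to a small family. Outside workflows, the same argument shrinks the domains of a CSP according to the Boolean ranks of its relations, without factorising them.

Our results are theoretical. The hidden polynomials are large, Algorithm 2 may use exponential space, and we have not run experiments. We also do not claim that the exponents are optimal. It remains open whether the exponent 3 in Theorem 1(b) can be lowered to 1 for tables of unbounded arity, and whether a bound of that form can be achieved in polynomial space.

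## References

[1] D. Karapetyan and G. Gutin, "Solving the workflow satisfiability problem using general purpose solvers," arXiv:2105.03273, 2021.

[2] G. Gutin and D. Karapetyan, "Constraint branching in workflow satisfiability problem," in *Proc. SACMAT*, 2020, pp. 93–103.

[3] Q. Wang and N. Li, "Satisfiability and resiliency in workflow authorization systems," *ACM Trans. Inf. Syst. Secur.*, vol. 13, no. 4, 2010.

[4] D. Cohen, J. Crampton, A. Gagarin, G. Gutin, and M. Jones, "Iterative plan construction for the workflow satisfiability problem," *J. Artif. Intell. Res.*, vol. 51, pp. 555–577, 2014.

[5] D. Karapetyan, A. J. Parkes, G. Gutin, and A. Gagarin, "Pattern-based approach to the workflow satisfiability problem with user-independent constraints," *J. Artif. Intell. Res.*, vol. 66, 2019.

[6] A. Ene, W. Horne, N. Milosavljevic, P. Rao, R. Schreiber, and R. E. Tarjan, "Fast exact and heuristic methods for role minimization problems," in *Proc. SACMAT*, 2008.

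[7] P. Chalermsook, S. Heydrich, E. Holm, and A. Karrenbauer, "Nearly tight approximability results for minimum biclique cover and partition," in *Proc. ESA*, 2014.

[8] L. S. Chandran, D. Issac, and A. Karrenbauer, "On the parameterized complexity of biclique cover and partition," in *Proc. IPEC*, 2016.

[9] "A refutation of #ETH via ring CSPs, and its algorithmic consequences," arXiv:2612.34699, 2026.

[10] H. Chen and V. Dalmau, "Beyond hypertree width: decomposition methods without decompositions," in *Proc. CP*, 2005; arXiv:cs/0505035.

[11] F. V. Fomin, D. Lokshtanov, F. Panolan, and S. Saurabh, "Efficient computation of representative families with applications in parameterized and exact algorithms," *J. ACM*, vol. 63, no. 4, 2016.

[12] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, no. 1, pp. 1–7, 1979.

[13] S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis, "Combinatorial bounds on nonnegative rank and extended formulations," *Discrete Math.*, vol. 313, no. 1, pp. 67–83, 2013.

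[14] H. Fawzi and P. A. Parrilo, "Self-scaled bounds for atomic cone ranks: applications to nonnegative rank and cp-rank," arXiv:1404.3240, 2014.

[15] I. V. Oseledets, "Tensor-train decomposition," *SIAM J. Sci. Comput.*, vol. 33, no. 5, pp. 2295–2317, 2011.

[16] Z. Landau, U. Vazirani, and T. Vidick, "A polynomial-time algorithm for the ground state of 1D gapped local Hamiltonians," arXiv:1307.5143, 2013.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 4th ed. Johns Hopkins University Press, 2013.

[19] U. Feige, "Randomized graph products, chromatic numbers, and the Lovász ϑ-function," *Combinatorica*, vol. 17, no. 1, pp. 79–90, 1997.
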